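# ON THE SOLUTION SELECTED BY HYBRID GRADIENT PROJECTION IN DOUBLE-HIERARCHICAL PROBLEMS WITH A SMOOTH PSEUDO-CONVEX LOWER LEVEL

Claude

*Autonomous unpublished manuscript*

**Abstract.** As printed, the inertial algorithm of Liu, Tan and Cho for double-hierarchical variational inequalities takes two projected gradient steps and one vanishing steepest descent step. We determine what it computes in a Hilbert space when the lower operator is the $L$-Lipschitz gradient of a pseudo-convex function $g$, the upper operator is strongly monotone and Lipschitz, and the step sizes stay in a compact subset of $(0,2/L)$. Every bounded run approaches the set $S\ne\emptyset$ of constrained minimizers in norm. There it follows the projection method for an explicit perturbation of the upper operator. Bounded runs find the hierarchical solution for every upper operator if $\nabla g$ is constant on $S$. Otherwise there is an upper operator for which no run finds it. When the minimizer nearest to a feasible point $u$ is sought with a constant step $\lambda<1/L$, the iterates converge strongly to the minimizer over $S$ of $\frac12\|x-u\|^2+\lambda\rho\|\nabla g(x)\|$, with an explicit $\rho\ge0$. For a strongly convex quadratic upper objective in $\mathbb R^3$, they may fail to converge.

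*2020 Mathematics Subject Classification.* 47J25, 90C26, 90C52.

*Key words and phrases.* Hierarchical variational inequality, pseudo-convexity, gradient projection, hybrid steepest descent, selection bias.

## 1. Introduction-preliminaries

**Problem 1.1.** Given a nonempty closed convex set $C$ in a real Hilbert space $H$ and an operator $A:H\to H$, find a point of
$$VI(C,A):=\{x\in C:\langle Ax,z-x\rangle\ge0\ \ \forall z\in C\}.$$

When this set has several points, a second criterion is used to choose among them. We shall see that a standard method can solve Problem 1.1 and still make a systematically wrong choice.

We write $P_C$ for the metric projection onto $C$. It is nonexpansive, and
$$\langle x-P_Cx,z-P_Cx\rangle\le0\qquad(x\in H,\ z\in C).\tag{1.1}$$
An operator $A$ is $\kappa$-strongly monotone, where $\kappa>0$, if $\langle Ax-Ay,x-y\rangle\ge\kappa\|x-y\|^2$. If $A$ is strongly monotone and Lipschitz on $C$, then $VI(C,A)$ is a singleton. A differentiable function $g:H\to\mathbb R$ is pseudo-convex if $\langle\nabla g(x),y-x\rangle\ge0$ implies $g(y)\ge g(x)$.

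**Remark 1.2.** The pseudo-convex functions are exactly those with a pseudo-monotone gradient [5]. For them, $VI(C,\nabla g)$ is the set of minimizers of $g$ over $C$, and every zero of $\nabla g$ minimizes $g$ over $H$.

We study the gradient case of the double-hierarchical problem of [10].

**Problem 1.3.** Suppose that

(i) $g:H\to\mathbb R$ is pseudo-convex and $A_1=\nabla g$ is $L$-Lipschitz;

(ii) $S:=VI(C,A_1)$ is nonempty;

(iii) $A_2:H\to H$ is $\kappa$-strongly monotone and $\iota$-Lipschitz.

Find the unique point $x^*$ of $VI(S,A_2)$.

Put $T_\lambda=P_C(I-\lambda A_1)$. For convex $g$ and $0<\lambda<2/L$, Yamada's hybrid steepest descent method [20]
$$x_{k+1}=(I-\mu_kA_2)T_\lambda x_k\tag{1.2}$$
converges strongly to $x^*$ under the usual conditions on $\mu_k$. For $A_2=I-u$ it is Halpern's iteration [3], and $x^*=P_Su$. Further developments of the convex theory are in [1, 2, 15, 19].

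For pseudo-convex $g$, gradient and gradient projection methods with suitable steps still converge to a minimizer in Euclidean spaces [7, 17]. For a pseudo-monotone lower operator, the hierarchical solution can be reached by methods based on Korpelevich's step [8]
$$w\mapsto P_C(w-\lambda A_1T_\lambda w);\tag{1.3}$$
see, for example, [16].

The algorithm printed in [10] uses $T_\lambda^2$ in place of (1.3). The estimate quoted in [10, Proposition 2.1] belongs to (1.3), which may have been the intended step. For the printed iteration, [10, Theorem 2.3] fails on a rotation. Indeed, take $C=\mathbb R^2$, let $A_1$ be the quarter turn, let $A_2=I$, and omit inertia. Then $\|x_{k+1}\|=|1-\mu_k|(1+\lambda^2)\|x_k\|$.

Gradient fields have no such rotation, which leads to our question. *Does the printed iteration, or (1.2) itself, solve Problem 1.3? If not, which minimizer does it choose?*

Two lemmas will be needed. The first is standard.

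**Lemma 1.4** (see [12]). *Under (i), the function $g$ has convex sublevel sets and is therefore weakly lower semicontinuous. Moreover,*
$$g(y)\le g(x)\ \Longrightarrow\ \langle A_1x,x-y\rangle\ge0,\tag{1.4}$$
$$|g(x+v)-g(x)-\langle A_1x,v\rangle|\le\tfrac L2\|v\|^2.\tag{1.5}$$

Let $t_n\ge0$, $t_n\to0$ and $\sum t_n=\infty$. Call a sequence $\eta_n\ge0$ *negligible* if, for each $\varepsilon>0$,
$$\sum_{n=i}^j\eta_n\le\varepsilon\Big(1+\sum_{n=i}^jt_n\Big)\qquad\text{for all large } i\text{ and all }j\ge i .$$
Negligible sequences tend to zero, and they are stable under sums and under multiplication by bounded nonnegative sequences. If $0\le\varepsilon_n\to0$ and $m\ge0$ is fixed, then $\varepsilon_nt_{n+m}$ is negligible. The next lemma is a variant of those of Xu [18] and Maingé [11].

**Lemma 1.5.** *Let $s_n\ge0$, let $c,\delta>0$, and let $\eta_n$ be negligible. Suppose that $\limsup(s_{n+1}-s_n)\le0$, and that $s_{n+1}\le s_n-ct_n+\eta_n$ for all large $n$ with $s_n>\delta$. Then $\limsup s_n\le\delta$. In particular, any nonnegative sequence with $s_{n+1}\le(1-ct_n)s_n+\eta_n$ for large $n$ tends to zero.*

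*Proof.* Fix $0<\varepsilon<c$. If $i$ is large and $s_n>\delta$ for $i\le n\le j$, then
$$s_{j+1}\le s_i+\varepsilon-(c-\varepsilon)\sum_{n=i}^jt_n .$$
Hence $s_n\le\delta$ infinitely often. A late maximal block of terms exceeding $\delta$ starts at a value at most $\delta+\varepsilon$, so it never exceeds $\delta+2\varepsilon$. For the last assertion, apply this for each $\delta>0$, with $c\delta$ in place of $c$. □

We show that bounded iterates behave as if $A_2$ had been replaced by
$$A_2x+\lambda\|A_1x\|\langle A_1x,A_2x\rangle\,b,$$
where $b$ is a fixed vector determined by $g$ and $C$. This vector vanishes exactly when $\nabla g$ is constant on $S$. By Mangasarian's theorem [13] that is always so for convex $g$, which explains why the convex theory does not see the extra term.

Describing a weakly perturbed method by a slow motion along its equilibria is a known idea; see [6, 9], where the equilibria form a smooth nondegenerate manifold. Here $S$ need not be a manifold, and we assume neither an error bound nor weak continuity of $A_1$. To our knowledge, the extra term and the resulting selection rule have not been identified before.

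## 2. Algorithm and convergence

The following assumptions hold throughout this section.

- The data are those of Problem 1.3, normalized so that $\min_Cg=0$.
- The integer $m\ge1$ is fixed, and $0<\underline\lambda\le\lambda_k\le\overline\lambda<2/L$.
- We have $\mu_k>0$, $\mu_k\to0$, $\sum\mu_k=\infty$ and $|\alpha_k|\,\|x_k-x_{k-1}\|/\mu_k\to0$.

> **Algorithm 1**
>
> Choose $x_0,x_1\in H$. For $k=1,2,\dots$ compute
>
> $w_k:=x_k+\alpha_k(x_k-x_{k-1})$,
>
> $z_k:=T_{\lambda_k}^m w_k$,
>
> $x_{k+1}:=z_k-\mu_kA_2z_k$.

The case $m=2$ is the algorithm of [10], with its constant $\chi$ absorbed into $\mu_k$. The case $m=1$, $\alpha_k=0$, $\lambda_k=\lambda$ is (1.2).

We begin with three propositions. In the first, the alternative and the constancy of the direction $\nu$ are due to Ivanov [4]. Formula (2.1) is modelled on linear fractional functions; compare [14].

**Proposition 2.1.** *Either $A_1=0$ on $S$, or there is a unit vector $\nu\perp S-S$ such that $A_1z=\nu/q(z)$ with $q(z)>0$ for all $z\in S$. In the second case there is a unique $b\in\overline{\operatorname{span}}(S-S)$ with*
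$$q(x)-q(z)=\langle b,x-z\rangle\qquad(x,z\in S),\tag{2.1}$$
*and $\|A_1z\|^2\|b\|\le L$ on $S$.*

*Proof.* If $A_1$ vanishes at one point of $S$, then $g\ge0$ on $H$, so $A_1$ vanishes on all of $S$. Suppose that it vanishes nowhere on $S$.

Let $z',z''\in S$, $0<s<1$ and $z=(1-s)z'+sz''$. Choose any $v',v''$ with $\langle A_1z',v'\rangle=\langle A_1z'',v''\rangle=1$. Both $g(z'+tv')$ and $g(z''+tv'')$ equal $t+O(t^2)$. Convexity of the sublevel sets gives
$$g\big(z+t((1-s)v'+sv'')\big)\le t+O(t^2)$$
for both signs of $t$. Hence
$$\langle A_1z,(1-s)v'+sv''\rangle=1.\tag{2.2}$$
We may add to $v'$ any vector orthogonal to $A_1z'$, so $A_1z$ is parallel to $A_1z'$. Likewise it is parallel to $A_1z''$. Since $S$ is connected, all gradients on $S$ are positive multiples of one unit vector $\nu$. The variational inequalities at $z'$ and $z''$ give $\langle\nu,z''-z'\rangle=0$.

Taking $v'=q(z')\nu$ and $v''=q(z'')\nu$ in (2.2) shows that $q$ is affine on $S$. Thus $q(x)-q(x')=f(x-x')$ for a linear functional $f$ on $\operatorname{span}(S-S)=\mathbb R_+(S-S)$. For $z,x,x'\in S$, put $x_s=z+s(x-z)$ and $x_s'=z+s(x'-z)$. As $1/q$ is $L$-Lipschitz,
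$$s|f(x-x')|=|q(x_s)-q(x_s')|\le q(x_s)q(x_s')\,Ls\|x-x'\|.$$
Dividing by $s$ and letting $s\downarrow0$ gives $\|f\|\le Lq(z)^2$. The Riesz theorem provides $b$. □

In the first case we set $\nu=b=0$. Thus **$b=0$ if and only if $A_1$ is constant on $S$.** For $x\in H$ define
$$\sigma(x):=\|A_1x\|\langle A_1x,A_2x\rangle,\qquad F_\lambda x:=A_2x+\lambda\sigma(x)b.\tag{2.3}$$
The function $\sigma$ is bounded and Lipschitz on bounded sets.

**Proposition 2.2.** *If $u_j\rightharpoonup z$ and $g(u_j)\to g(z)$, then $A_1u_j\to A_1z$ in norm.*

*Proof.* It suffices to consider a subsequence with $A_1u_j\rightharpoonup\xi$ and $\|A_1u_j\|\to r$. Weak lower semicontinuity and (1.5) give
$$g(z+v)\le g(z)+\langle\xi,v\rangle+\tfrac L2\|v\|^2\qquad(v\in H),$$
so $\xi=A_1z$. The same argument applied to $u_j-tA_1u_j$ gives $g(z-t\xi)\le g(z)-tr^2+\frac L2t^2r^2$. Letting $t\downarrow0$, we get $\|\xi\|\ge r$, so the convergence is strong. □

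The next proposition adds a multiple of $g$ to the squared distance, in the spirit of the quasi-Fejér arguments of [7, 17].

**Proposition 2.3.** *There are $c,K,M>0$, depending only on $\underline\lambda,\overline\lambda,L$, with the following property. Let $y,z\in C$, $v\in H$ and $\lambda\in[\underline\lambda,\overline\lambda]$. Put $\tilde y=y+v$, $y^+=T_\lambda\tilde y$, $d=y^+-y$, and*
$$E(y,z):=\tfrac12\|y-z\|^2+Mg(y).$$
*Then*
$$\langle d-v+\lambda A_1\tilde y,\,y^+-z\rangle\le0,\tag{2.4}$$
$$g(y^+)\le g(y)-c\|d\|^2+K\|v\|^2,\tag{2.5}$$
$$E(y^+,z)\le E(y,z)+\langle v-\lambda A_1\tilde y,\,y-z\rangle+K\|v\|^2.\tag{2.6}$$

*Proof.* Inequality (2.4) is (1.1). By (1.5),
$$g(y^+)-g(y)\le\langle A_1\tilde y,d\rangle+L\|v\|\|d\|+\tfrac L2\|d\|^2.\tag{2.7}$$
Taking $z=y$ in (2.4) gives $\lambda\langle A_1\tilde y,d\rangle\le\|v\|\|d\|-\|d\|^2$. Young's inequality now yields (2.5) with $2c=1/\overline\lambda-L/2$.

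Next, $\frac12\|y^+-z\|^2-\frac12\|y-z\|^2=\langle d,y^+-z\rangle-\frac12\|d\|^2$. By (2.4), (2.7) and $\lambda L<2$, this is at most
$$\langle v-\lambda A_1\tilde y,y-z\rangle+\lambda\big(g(y)-g(y^+)\big)+3\|v\|\|d\|+\tfrac12\|d\|^2 .$$
The last two terms are at most $2\|d\|^2+\frac32\|v\|^2$. Set $M=\overline\lambda+2/c$, add $M-\lambda$ times (2.5), and enlarge $K$. This gives (2.6). □

We come to the main result.

**Theorem 2.4.** *The sequence $\{x_k\}$ of Algorithm 1 is bounded if $C$ is bounded or if $\overline\lambda L\iota<\kappa$. Whenever it is bounded, it is relatively compact in norm, and there are points $p_k\in S$ and real numbers $\varepsilon_k\to0$ such that $\|x_k-p_k\|\to0$ and*
$$p_{k+1}=P_S\big(p_k-\mu_k(F_{\lambda_{k+1}}p_k+\varepsilon_kb)\big).\tag{2.8}$$

*Proof.* List all the projected points as $y_{m(k-1)+i}=T_{\lambda_k}^iw_k$, for $k\ge1$ and $1\le i\le m$. Then $y_n\in C$ and $y_{mk}=z_k$. For $n\ge m$,
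$$y_{n+1}=T_{\gamma_n}\tilde y_n,\qquad \tilde y_n=y_n+v_n,\qquad v_n=-t_nA_2y_n+e_n .$$
Here $\gamma_n=\lambda_{k+1}$ for $mk\le n<m(k+1)$. Also $t_{mk}=\mu_k$ and $e_{mk}=\alpha_{k+1}(x_{k+1}-x_k)$, while $t_n$ and $e_n$ vanish for all other $n$.

Since $\|e_n\|\le o(1)t_{n+m}$, the sequence $\|e_n\|$ is negligible. The sequence $\{x_k\}$ is bounded if and only if $\{y_n\}$ is. Put $d_n=y_{n+1}-y_n$.

**Step 1: boundedness.** Only the case $\overline\lambda L\iota<\kappa$ needs proof. Fix $z\in S$, and put $R_n=\|y_n-z\|$ and $E_n=E(y_n,z)$. By (1.4), $\langle A_1y_n,y_n-z\rangle\ge0$, so $\langle A_1\tilde y_n,y_n-z\rangle\ge-L\|v_n\|R_n$. Also $\|v_n\|\le t_n(\iota R_n+\|A_2z\|)+\|e_n\|$. Hence (2.6) gives, for some constant $K'$,
$$E_{n+1}\le E_n-t_n\big((\kappa-\overline\lambda L\iota)R_n^2-K'R_n\big)+K'(\|e_n\|+t_n^2)(1+R_n^2).$$
By (1.5), the ratio $(1+E_n)/(1+R_n^2)$ lies between two positive constants. Put $s_n=\log(1+E_n)$, so that $s_{n+1}-s_n\le(E_{n+1}-E_n)/(1+E_n)$. Lemma 1.5 applies with a large $\delta$ and proves boundedness.

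From now on $\{y_n\}$ is bounded. Then $v_n\to0$, and every sequence of the form $o(1)\|v_n\|$ is negligible.

Given $n_j\to\infty$ and $h>0$, the *windows of length $h$ ending at $n_j$* are the sets $W_j=\{i_j,\dots,n_j-1\}$, where $i_j$ is the largest index with $\sum_{W_j}t_n\ge h$. They are defined for large $j$. We have $i_j\to\infty$ and $\sum_{W_j}t_n\to h$. The sum of a negligible sequence over $W_j$ tends to zero.

**Step 2: $g(y_n)\to0$ and $d_n\to0$.** Suppose that $\ell:=\limsup g(y_n)>0$, and choose $n_j$ with $g(y_{n_j})\to\ell$. Take the windows of any length $h$ ending at $n_j$.

By (2.5), $g(y_n)\ge g(y_{n_j})-o(1)$ on $W_j$. Hence $g(y_n)\to\ell$ and $g(\tilde y_n)\to\ell$ uniformly on $W_j$. By (2.5) again, $d_n\to0$ uniformly on $W_j$.

Fix $\bar z\in S$ and $r>0$ such that $g\le\ell/2$ on the closed ball of radius $r$ about $\bar z$. For large $j$ and $n\in W_j$, (1.4) gives
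$$r\|A_1\tilde y_n\|\le\langle A_1\tilde y_n,\tilde y_n-\bar z\rangle .$$
By (2.4), the right side is at most a constant times $\|d_n\|+\|v_n\|$. Thus $A_1\tilde y_n\to0$ and $A_1y_n\to0$ uniformly on $W_j$.

The closed convex set $C_\ell=C\cap\{g\le\ell\}$ contains every weak cluster point of $\{y_n\}$. Let $\hat z$ be the point of $VI(C_\ell,A_2)$. Then $\liminf\langle A_2\hat z,y_n-\hat z\rangle\ge0$, and so
$$\langle A_2y_n,y_n-\hat z\rangle\ge\kappa\|y_n-\hat z\|^2-o(1).\tag{2.9}$$

Let $z\in C$ satisfy $g(z)<\ell$. For large $j$ and $n\in W_j$, (1.4) gives $\langle A_1\tilde y_n,y_n-z\rangle\ge-\|A_1\tilde y_n\|\|v_n\|$. The sums $\sum_{W_j}\|v_n\|$ are bounded, so summing (2.6) yields
$$\limsup_j\sum_{W_j}t_n\langle A_2y_n,y_n-z\rangle\le\sup_nE(y_n,z).$$
Such points $z$ can be taken arbitrarily close to $\hat z$. This is trivial if $g(\hat z)<\ell$, and otherwise pseudo-convexity gives $\langle A_1\hat z,\bar z-\hat z\rangle<0$. Letting $z\to\hat z$ and using (2.9), we obtain
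$$\kappa h\,\limsup_j\min_{n\in W_j}\|y_n-\hat z\|^2\le\sup_nE(y_n,\hat z).$$

Since $h$ is arbitrary, there is a subsequence along which $y_n\to\hat z$, $g(y_n)\to\ell$ and $A_1y_n\to0$. Then $A_1\hat z=0$ and $g(\hat z)>0$, contrary to Remark 1.2. Hence $g(y_n)\to0$, and (2.5) gives $d_n\to0$. In particular, all weak cluster points of $\{y_n\}$ lie in $S$.

**Step 3: the operator $F_\lambda$ appears.** We claim that for each bounded $B\subset S$ there is a negligible sequence $\eta_n$ such that, for all large $n$,
$$E(y_{n+1},z)\le E(y_n,z)-t_n\langle F_{\gamma_n}y_n,y_n-z\rangle+\eta_n\qquad\forall z\in B.\tag{2.10}$$

*Case 1: $A_1=0$ on $S$.* Then $g\ge0$ on $H$, so (1.4) gives $\langle A_1\tilde y_n,y_n-z\rangle\ge-\|A_1\tilde y_n\|\|v_n\|$. By Step 2 and Proposition 2.2, $A_1\tilde y_n\to0$. Since $F_\lambda=A_2$, the claim follows from (2.6).

*Case 2: $A_1=\nu/q$ on $S$.* Put $\tau_n=\langle A_1y_n,v_n\rangle$. Since $g(y_n)\ge0$, we have $g(\tilde y_n)\ge\tau_n-\frac L2\|v_n\|^2$. We move $z$ along $\nu$ to a point below this level.

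Let $G=\sup\|A_1y_n\|$ and $\bar q=\sup_Bq$; the latter is finite by (2.1). Set
$$N=\tfrac L2\big(1+\bar q^2(G+1)^2\big),\qquad z'=z+q(z)\big(\tau_n-N\|v_n\|^2\big)\nu .$$
Once $N\|v_n\|\le1$, (1.5) gives
$$g(z')\le\tau_n-N\|v_n\|^2+\tfrac L2\bar q^2(G+1)^2\|v_n\|^2=\tau_n-\tfrac L2\|v_n\|^2\le g(\tilde y_n).$$
Thus $\langle A_1\tilde y_n,\tilde y_n-z'\rangle\ge0$ by (1.4). Since $z'-z-v_n=O(\|v_n\|)$, we get, uniformly on $B$,
$$\langle A_1\tilde y_n,y_n-z\rangle\ge\langle A_1\tilde y_n,z'-z-v_n\rangle=\tau_n\big(q(z)\langle A_1y_n,\nu\rangle-1\big)+O(\|v_n\|^2).\tag{2.11}$$
Furthermore, uniformly on $B$,
$$q(z)\langle A_1y_n,\nu\rangle-1=-\|A_1y_n\|\langle b,y_n-z\rangle+o(1).\tag{2.12}$$
To see this, it suffices to consider a subsequence with $y_n\rightharpoonup\bar y\in S$. By Proposition 2.2, $A_1y_n\to\nu/q(\bar y)$ along it. By (2.1), both sides of (2.12) then tend to $(q(z)-q(\bar y))/q(\bar y)$, uniformly on $B$.

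Finally, $\tau_n=-t_n\langle A_1y_n,A_2y_n\rangle+O(\|e_n\|)$. Therefore (2.11) and (2.12) give
$$\langle A_1\tilde y_n,y_n-z\rangle\ge t_n\sigma(y_n)\langle b,y_n-z\rangle-\eta_n'$$
with $\eta_n'$ negligible and independent of $z\in B$. Substitution in (2.6) proves (2.10).

**Step 4: compactness.** Say that a subsequence has *defect* $\delta$ if $y_{n_j}\rightharpoonup\bar y$ and $\|y_{n_j}-\bar y\|^2\to\delta$. In that case $\|y_{n_j}-z\|^2\to\delta+\|\bar y-z\|^2$ for each $z\in H$. Every subsequence has a further subsequence with a defect. So it suffices to show that the supremum $D$ of all defects is zero.

Let $B\subset S$ be the set of weak cluster points of $\{y_n\}$. Fix $0<h<1$, choose $n_j$ with defect at least $D-h^2$, and take the windows of length $h$ ending at $n_j$. We may assume that $\{y_{i_j}\}$ also has a defect; let $z$ be its weak limit.

By (2.10) and Step 2, there is $K_1$ independent of $h$ such that
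$$\|y_{n'}-z'\|^2\le\|y_n-z'\|^2+K_1h+o(1)\qquad(i_j\le n\le n'\le n_j,\ z'\in B).$$
Comparing with the two ends of the window, we obtain, uniformly for $n\in W_j$ and for each fixed $z'\in B$,
$$\|y_n-z\|^2\le D+K_1h+o(1),\qquad\|y_n-z'\|^2\ge D-(K_1+1)h-o(1).\tag{2.13}$$
Suppose that points $y_{n_j'}$ with $n_j'\in W_j$ converge weakly to $z'$ along a subsequence. Then
$$\|z'-z\|^2=\lim\big(\|y_{n_j'}-z\|^2-\|y_{n_j'}-z'\|^2\big)\le(2K_1+1)h.$$
Consequently, for each fixed $\xi\in H$,
$$\limsup_j\max_{n\in W_j}|\langle\xi,y_n-z\rangle|\le\|\xi\|\sqrt{(2K_1+1)h}.$$
Apply this to $\xi=A_2z$ and $\xi=b$, and use (2.13) with $z'=z$. Uniformly on $W_j$,
$$\langle F_{\gamma_n}y_n,y_n-z\rangle\ge\kappa\|y_n-z\|^2+\langle A_2z+\gamma_n\sigma(y_n)b,y_n-z\rangle\ge\kappa D-K_2\sqrt h-o(1),$$
with $K_2$ independent of $h$. Summing (2.10) over $W_j$ and letting $j\to\infty$ gives
$$\tfrac12(D-h^2)\le\tfrac12D-h\big(\kappa D-K_2\sqrt h\big).$$
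Hence $\kappa D\le K_2\sqrt h+h/2$ for every $h\in(0,1)$, and $D=0$. So $\{y_n\}$ is relatively compact and $\operatorname{dist}(y_n,S)\to0$.

**Step 5: the sequence in $S$.** Choose $\pi_m\in S$ and define
$$\pi_{n+1}=P_S(\pi_n-t_n\xi_n),\qquad\xi_n=A_2\pi_n+\gamma_n\sigma(y_n)b.$$
Once $t_n\le\kappa/\iota^2$, the map $I-t_nA_2$ is $(1-\kappa t_n/2)$-Lipschitz. Therefore
$$\|\pi_{n+1}-x^*\|\le(1-\kappa t_n/2)\|\pi_n-x^*\|+O(t_n).$$
It follows that $\{\pi_n\}$ and $\{\xi_n\}$ are bounded and that $\pi_{n+1}-\pi_n=O(t_n)$.

The vector $\zeta_n=\pi_n-t_n\xi_n-\pi_{n+1}$ has norm at most $t_n\|\xi_n\|$. By (1.1) for the set $S$,
$$\langle\zeta_n,y_{n+1}-\pi_{n+1}\rangle\le\|\zeta_n\|\operatorname{dist}(y_{n+1},S)=o(1)t_n .$$
Since $d_n\to0$, it follows that
$$E(y_{n+1},\pi_{n+1})-E(y_{n+1},\pi_n)\le\langle t_n\xi_n+\zeta_n,y_{n+1}-\pi_{n+1}\rangle\le t_n\langle\xi_n,y_n-\pi_n\rangle+o(1)t_n.$$
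Add (2.10) with $z=\pi_n$, and note that $F_{\gamma_n}y_n-\xi_n=A_2y_n-A_2\pi_n$. As $g(y_n)\to0$, the numbers $s_n=E(y_n,\pi_n)$ satisfy
$$s_{n+1}\le(1-2\kappa t_n)s_n+\eta_n''$$
with $\eta_n''$ negligible. Lemma 1.5 gives $y_n-\pi_n\to0$.

Put $p_k=\pi_{mk}$ and $\varepsilon_k=\lambda_{k+1}(\sigma(z_k)-\sigma(p_k))$. Then $\varepsilon_k\to0$, and (2.8) holds because $\pi_{n+1}=\pi_n$ unless $m$ divides $n$. Finally, $x_k-z_{k-1}\to0$ and $z_k-z_{k-1}\to0$. So $x_k-p_k\to0$, and $\{x_k\}$ is relatively compact. □

For a bounded run, (2.8) implies that for each $z\in S$,
$$\|p_{k+1}-z\|^2\le\|p_k-z\|^2-2\mu_k\langle F_{\lambda_{k+1}}p_k,p_k-z\rangle+o(\mu_k).\tag{2.14}$$
Note also that a weakly convergent run is bounded, so it converges strongly by Theorem 2.4.

**Corollary 2.5.** *Let $\{x_k\}$ be bounded and let $\lambda_k\to\lambda$.*

*(i) If $\{x_k\}$ converges, its limit lies in $VI(S,F_\lambda)$.*

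*(ii) If $F_\lambda$ is strongly monotone on $S$ and $x_\lambda\in VI(S,F_\lambda)$, then $x_k\to x_\lambda$ strongly, and $\kappa\|x_\lambda-x^*\|\le\lambda L\|A_2x_\lambda\|$.*

*(iii) If $S$ is bounded, the hypotheses of (ii) hold for all sufficiently small $\lambda$.*

*Proof.* In (2.14) we may replace $\lambda_{k+1}$ by $\lambda$.

(i) Let $p_k\to\bar x$. If $\langle F_\lambda\bar x,\bar x-z\rangle>0$ for some $z\in S$, then (2.14) and $\sum\mu_k=\infty$ would force $\|p_k-z\|^2\to-\infty$.

(ii) Convergence follows from (2.14) with $z=x_\lambda$ and Lemma 1.5. The two variational inequalities give
$$\kappa\|x_\lambda-x^*\|^2\le\langle A_2x_\lambda,x_\lambda-x^*\rangle\le-\lambda\sigma(x_\lambda)\langle b,x_\lambda-x^*\rangle .$$
By Proposition 2.1, $|\sigma(x_\lambda)|\,\|b\|\le L\|A_2x_\lambda\|$.

(iii) The Lipschitz constant of $F_\lambda-A_2$ on $S$ is $O(\lambda)$. So for small $\lambda$, the operator $F_\lambda$ is Lipschitz and strongly monotone on $S$. □

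The next two theorems answer the question of Section 1.

**Theorem 2.6.** *(i) If $A_1$ is constant on $S$, then for every $A_2$ each bounded run of Algorithm 1 converges strongly to $x^*$.*

*(ii) If $A_1$ is not constant on $S$, there is $u\in H$ such that, for $A_2=I-u$, no run converges to $x^*$, even weakly. This holds for all admissible parameters and all starting points.*

*Proof.* (i) Here $F_\lambda=A_2$. Apply (2.14) with $z=x^*$, and then Lemma 1.5.

(ii) Choose $z',z''\in S$ with $q(z')<q(z'')$, and put $u=\frac12(z'+z'')+\nu$. Since $\nu\perp S-S$, we have $x^*=P_Su=\frac12(z'+z'')$. Then $F_\lambda x^*=-\nu-\lambda q(x^*)^{-2}b$. For $\lambda\ge\underline\lambda$,
$$\langle F_\lambda x^*,x^*-z''\rangle\ge\underline\lambda\,q(x^*)^{-2}\big(q(z'')-q(x^*)\big)>0 .$$
If $x_k\rightharpoonup x^*$, then $p_k\to x^*$. This contradicts (2.14) with $z=z''$. □

**Theorem 2.7.** *Let $A_2=I-u$, and put $\rho=\langle u-z,\nu\rangle$, which does not depend on $z\in S$. Suppose that $\rho\ge0$, as is the case for every $u\in C$. Let $\lambda_k\to\lambda$, and assume that $\overline\lambda<1/L$ or that $C$ is bounded. Then $\{x_k\}$ converges strongly to*
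$$x_\lambda=\operatorname*{argmin}_{x\in S}\Big\{\tfrac12\|x-u\|^2+\lambda\rho\,\|\nabla g(x)\|\Big\}.\tag{2.15}$$

*Proof.* As $\kappa=\iota=1$, the run is bounded by Theorem 2.4. If $b=0$, the assertion is Theorem 2.6(i). Otherwise,
$$F_\lambda x=x-u-\lambda\rho\,q(x)^{-2}b\qquad(x\in S).$$
The function in (2.15) is $\frac12\|x-u\|^2+\lambda\rho/q(x)$. It is continuous and strongly convex on $S$, so it has a unique minimizer $x_\lambda$. Its derivative at $x$ in the direction $z-x$ is $\langle F_\lambda x,z-x\rangle$, so $x_\lambda\in VI(S,F_\lambda)$. For $x,z\in S$,
$$\langle F_\lambda x-F_\lambda z,x-z\rangle=\|x-z\|^2-\lambda\rho\big(q(x)^{-2}-q(z)^{-2}\big)\big(q(x)-q(z)\big)\ge\|x-z\|^2 .$$
Corollary 2.5(ii) applies. □

Thus the method gives up some closeness to $u$ in exchange for a smaller gradient. The limit (2.15) does not depend on $m$, $\alpha_k$ or $\mu_k$, so no admissible choice of these parameters removes the error.

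**Example 2.8** (a wrong limit). Put
$$\omega(t)=\int_0^t\min\{(r-1)_+,1\}\,dr,\qquad\psi(t)=\omega(t)+\omega(-t),\qquad\varphi(t)=t-\omega(t)+\omega(-t).$$
Then $\omega$ is convex and $|\varphi|\le3/2$. On $[-1,1]$ we have $\psi=0$ and $\varphi(t)=t$. Define $g(\xi_1,\xi_2)$ to be the root $c$ of
$$c+\tfrac12\varphi(\xi_1)\sin c=\xi_2+\psi(\xi_1).$$
The derivative of the left side in $c$ lies in $[1/4,7/4]$. Hence $g$ is well defined and of class $C^1$ on $\mathbb R^2$, with
$$\nabla g=\frac{\big(\psi'(\xi_1)-\frac12\varphi'(\xi_1)\sin g,\ 1\big)}{1+\frac12\varphi(\xi_1)\cos g}.\tag{2.16}$$
This gradient is bounded, so $g$ is Lipschitz. Formula (2.16) then shows that $\nabla g$ is Lipschitz.

With $s=\frac12\sin c$, the sublevel set $\{g\le c\}$ is
$$\{\xi:\ \xi_2-s\xi_1+(1+s)\omega(\xi_1)+(1-s)\omega(-\xi_1)\le c\},$$
which is convex. So (1.4) holds. If $g(y)<g(x)$, apply (1.4) to all points near $y$. Since $\nabla g(x)\ne0$, this gives $\langle\nabla g(x),y-x\rangle<0$. Thus $g$ is pseudo-convex on $\mathbb R^2$.

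Take $C=[-1,1]\times[0,1]$ and $A_2=I-(0,1)$. Then $S=[-1,1]\times\{0\}$, $q=1+\xi_1/2$, $b=(1/2,0)$, $\rho=1$ and $x^*=0$. Proposition 2.1 gives $L\ge2$, so every admissible step is less than $1$. For $\lambda_k\equiv\lambda$, Theorem 2.7 shows that every run converges to $(t,0)$, where $t\in(0,1)$ solves
$$t(2+t)^2=2\lambda .$$
These data satisfy all the hypotheses placed on $C$, $A_1$ and $A_2$ in [10].

**Example 2.9** (no limit). In $\mathbb R^3$ take the lower objective $g(\xi_1,\xi_3)$, with $g$ as above, and
$$C=\{\xi:\ \xi_1^2+\xi_2^2\le1,\ 0\le\xi_3\le1\}.$$
Then $S$ is the bottom disc, $q=1+\xi_1/2$ and $b=(1/2,0,0)$. Fix any $\lambda\in(0,2/L)$, and let $\lambda_k\equiv\lambda$ and $\alpha_k=0$. Put
$$A_2=Q=\begin{pmatrix}2&1&-8/\lambda\\1&1&-40/\lambda\\-8/\lambda&-40/\lambda&\beta\end{pmatrix},$$
with $\beta$ so large that $Q$ is positive definite. We claim that *if $\sup\mu_k$ is small enough and $x_1\in S\setminus\{0\}$, then $\{x_k\}$ does not converge.*

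Write $\xi'=(\xi_1,\xi_2)$. For $\xi\in S$,
$$(F_\lambda\xi)'=B_\theta\xi',\qquad B_\theta=\begin{pmatrix}2-4\theta&1-20\theta\\1&1\end{pmatrix},\qquad\theta=q(\xi)^{-2}\in[4/9,4].$$
The characteristic polynomial of $B_\theta$ has discriminant $16\theta^2-88\theta+5$, which is negative on this interval. A nonzero point of $VI(S,F_\lambda)$ would give a real eigenvector of some $B_\theta$, so there is none. By Corollary 2.5(i), the only possible limit is $0$.

Let $\xi\in S$ and $w=\xi-\mu Q\xi$, with $\mu$ small. By (2.16), the third coordinate of $A_1w$ is at least $4/7$. Hence $T_\lambda w\in S$, and further applications of $T_\lambda$ leave this point fixed. Also
$$\|T_\lambda w-\xi\|=\|T_\lambda w-T_\lambda\xi\|\le3\mu\|Q\|\|\xi\| .$$
So for small $\sup\mu_k$, every $z_k$ lies in $S\setminus\{0\}$.

Near the origin, (2.16) shows that the first coordinate of $A_1w$ is $-\frac12w_3(1+O(\|w\|))$. Consequently, when $z_k$ is near $0$,
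$$z_{k+1}'=z_k'-\mu_kB_1z_k'+O(\mu_k\|z_k\|^2).$$
The eigenvalues of $B_1$ are nonreal and have real part $-1/2$. There is therefore an inner product on $\mathbb R^2$ with $\langle B_1\xi',\xi'\rangle_*=-\frac12\|\xi'\|_*^2$. For $z_k$ near $0$ we obtain
$$\|z_{k+1}'\|_*^2\ge\big(1+\mu_k(1-O(\|z_k\|))\big)\|z_k'\|_*^2\ge\|z_k'\|_*^2>0 .$$
Thus $z_k\not\to0$, which proves the claim.

## 3. Conclusion

For a pseudo-convex lower objective with Lipschitz gradient, every bounded run of Algorithm 1 approaches the lower solution set in norm. Its motion along that set is governed by the operator $F_\lambda$ of (2.3), which differs from $A_2$ by a multiple of one fixed vector. This gives a necessary and sufficient condition for bounded runs to select correctly for all upper operators, the explicit limit (2.15), and an example of nonconvergence. We have not decided whether runs are always bounded when $C$ is unbounded and $\overline\lambda L\iota\ge\kappa$. Our theorems do not cover lower operators that are not gradients.
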